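\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\gopt}{\gamma_{\rm opt}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}
\title{\LARGE\bf Small-Noise Limits of $H_\infty$ Output-Feedback Synthesis from Input-State Data for Regular Plants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This paper determines how far the data-driven $H_\infty$ output-feedback synthesis of Kristovi\'c, Joki\'c and Lazar can be improved when the radius $\sigma$ of the set of consistent plants is small. The center of this set is assumed to be regular: the standard rank conditions hold, and a noncausal controller would do strictly better than the causal optimum. For plants without disturbance feedthrough, we find the exact first-order term of the level guaranteed by their method, and of the best level guaranteed by any linear time-invariant (LTI) controller. The ratio of these terms can be arbitrarily large. In the same setting, every LTI controller is suboptimal by $\Omega(\sigma)$ on some consistent plant. For almost every regular center, we construct one nonlinear controller which is optimal up to $O(\sigma^2)$ on all consistent plants. Its gain inequality has an offset in the initial state and in the peak of the disturbance, with a coefficient independent of $\sigma$. A two-state example shows that the exponent $2$ cannot be improved in general, and that neither regularity nor the peak term can be dropped.
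\end{abstract}

\section{INTRODUCTION}

In this paper, we study how much $H_\infty$ performance must be given up when an output-feedback controller is designed from noisy input-state data. Kristovi\'c, Joki\'c and Lazar \cite{KJL} gave a synthesis method for this setting in terms of linear matrix inequalities (LMIs) with a scalar parameter. It is exact for LTI controllers with a quadratic storage function common to all consistent plants. Their Table~I shows two different trends. As the noise level goes through $0.05$, $0.1$, $0.2$, the $H_2$ norm achieved by output feedback exceeds the model-based optimum by $0.08$, $0.32$, $1.03$, which is roughly quadratic. The $H_\infty$ norm exceeds it by $0.89$, $1.60$, $3.90$, which is roughly linear. We ask how much of such a linear loss is caused by the common storage function, how much by the linearity of the controller, and how much by the data.

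Common storage functions also underlie the state-feedback methods of \cite{vW,BDT} and the input-output methods of \cite{KJL2,KJL3}. Conditions which avoid them are studied in \cite{vW2}. For linear quadratic Gaussian control, the loss is quadratic in the model error \cite{MTR}, and sharp statistical lower bounds were recently obtained in \cite{Lee}. For $H_\infty$ output feedback of systems with finite impulse response, \cite{BMR} gives an upper bound which is linear in the model error. However, these results do not identify the smallest possible $H_\infty$ loss near a given plant.

Among adaptive methods, the closest result is that of Krause, Khargonekar and Stein \cite{KKS}. For convex parameter sets, they asymptotically recover the performance of a design with known parameters by estimating the parameters in the loop. In our setting the unknown parameters multiply states which are not measured in real time, and we show that exact recovery can be impossible. Minimax adaptive output feedback for finitely many models is treated in \cite{KR}. Lower bounds on the gain of adaptive controllers for scalar plants are given in \cite{Vin,MR}.

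We fix the center and the shape of the set of consistent plants, and let its radius $\sigma$ tend to zero. The center is assumed to be regular (Definition~\ref{def:reg}). The results are as follows.
\begin{enumerate}
\item Suppose that there is no disturbance feedthrough, as in both examples of \cite{KJL}. We compute the slopes at $\sigma=0$ of the level guaranteed by \cite{KJL}, of the best level guaranteed by an LTI controller, and of the model-based optimum of the worst consistent plant. For a scalar disturbance, the three slopes are always different.
\item Under the same assumptions, every LTI controller is suboptimal by $\Omega(\sigma)$ on some consistent plant. Thus, the method of \cite{KJL} has the optimal order among LTI controllers.
\item For almost every regular center, one nonlinear controller is suboptimal by only $O(\sigma^2)$, if the gain inequality has an offset in the initial state and the disturbance peak. This order cannot be improved in general.
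\end{enumerate}
To the best of our knowledge, these results are new. The proofs use several known ideas. The slopes come from a sensitivity argument in the manner of Danskin \cite{Dan}. The controller maximizes over the unobserved disturbance, as in \cite{KR}, and uses online gradient steps \cite{Zin}, whose connection with $H_\infty$ bounds goes back to \cite{HSK}. Its slow variation is handled by commutator estimates, as in \cite{ZW}.

\subsubsection*{Notation}
The unit circle is $\TT$, and $RH_\infty$ is the set of real rational proper stable matrices. On $\TT$, $X^*$ is the conjugate transpose and $\He X:=X+X^*$. The real part $\re$ is taken entrywise, $\col$ stacks blocks, and $X^\dagger$ is the pseudo-inverse. The Euclidean, spectral and nuclear norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_*$. For signals, $\|\cdot\|_2$, $\|\cdot\|_\infty$ and $\langle\cdot,\cdot\rangle$ refer to $\ell_2$ and $\ell_\infty$, and $\|w\|_\tau^2:=\sum_{t=0}^\tau|w(t)|^2$. The letter $c$ denotes positive constants independent of $\sigma$, which may change from line to line.

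\section{Preliminaries}
\subsection{The minimax theorem}
Let $\mathcal X$ be a compact convex set and $\mathcal Y$ a convex set. If $\varphi:\mathcal X\times\mathcal Y\to\mathbb R$ is continuous and concave in its first argument and convex in its second, then $\max_{\mathcal X}\inf_{\mathcal Y}\varphi=\inf_{\mathcal Y}\max_{\mathcal X}\varphi$ \cite{Fan}. Sets of measures carry the weak$^*$ topology.

\subsection{Facts from $H_\infty$ theory}\label{sec:facts}
Let $N$ be a real rational matrix without poles on $\TT$.
\begin{enumerate}
\item If $N\succeq0$ on $\TT$, then $N=W^*W$ for a square $W\in RH_\infty$. If $N\succ0$, one can also have $W^{-1}\in RH_\infty$ \cite{You}.
\item The infimum of $\|N+X\|_\infty$ over $X\in H_\infty$ is attained in $RH_\infty$ \cite{Glo}.
\end{enumerate}
Furthermore, for a plant of order $n$, a strict $H_\infty$ bound which is achieved by some stabilizing LTI controller is achieved by one of order $n$ \cite{GA}.

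\subsection{Semialgebraic selection}\label{sec:sa}
Let $\mathcal R\subset\mathbb R^j\times\mathbb R^k$ be semialgebraic, with projection $\mathcal S\subset\mathbb R^j$. Then there is a $C^2$ map with graph in $\mathcal R$, defined on an open (possibly empty) subset of $\mathbb R^j$ which covers $\mathcal S$ up to a set of measure zero \cite[Ch.~6--7]{vdD}.

\section{Problem definition}
\subsection{The plant}
We use the model of \cite{KJL},
\begin{equation}\label{plant}
\begin{pmatrix}x(t+1)\\z(t)\\y(t)\end{pmatrix}=
\begin{pmatrix}A&B_1&B\\C_1&D_1&E\\C&F&0\end{pmatrix}
\begin{pmatrix}x(t)\\w(t)\\u(t)\end{pmatrix},
\end{equation}
with $x(t)\in\mathbb R^n$, $w(t)\in\mathbb R^{m_w}$, $u(t)\in\mathbb R^m$ and $y(t)\in\mathbb R^p$. Only $\theta:=(A\ \ B)$ is unknown, and $B_1$ has full column rank. For a finite-order LTI controller $K$, let $\gamma(\theta,K)$ be the closed-loop $H_\infty$ norm of $w\to z$. It is infinite if the loop is not internally stable. Put $\gopt(\theta):=\inf_K\gamma(\theta,K)$.

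\subsection{The set of consistent plants}
Let the recorded matrix $\mathcal D:=\col(X_-,U_-)$ of states and inputs have full row rank. Completing the square in the quadratic matrix inequality of \cite{KJL}, as in \cite{BDT}, shows that the consistent plants form a matrix ellipsoid
\begin{equation}\label{Sigma}
\Sigma_\sigma=\{\theta_\Delta:=\theta_s+\sigma B_1L\Delta R\ \mid\ \Delta\text{ real},\ \|\Delta\|\le1\},
\end{equation}
with square matrices $L$ and $R$, where $R$ is invertible. We assume that $L$ is invertible too, which means that some plant satisfies the noise bound strictly.

We keep $\theta_s$, $L$, $R$ fixed and write $\gamma_s:=\gopt(\theta_s)$. For instance, a record which is explained exactly by $\theta_s$, together with the noise bound $W_-W_-^\top\preceq\sigma^2LL^\top$, gives \eqref{Sigma} with $R=(\mathcal D\mathcal D^\top)^{-1/2}$.

\subsection{Regular and smooth plants}
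Let $\theta_s=(A_s\ \ B_s)$ be stabilizable and detectable. Choose $M_c,M_o$ such that $A_s+B_sM_c$ and $A_s+M_oC$ are Schur, and define signals $r,v$ by
\begin{equation}\label{obs}
\begin{gathered}
\hat x(t+1)=A_s\hat x(t)+B_su(t)-M_or(t),\quad \hat x(0)=0,\\
r=y-C\hat x,\qquad u=M_c\hat x+v.
\end{gathered}
\end{equation}
Causal maps $y\mapsto u$ correspond to causal maps $r\mapsto v$. For $\theta$ near $\theta_s$, the system \eqref{plant}, \eqref{obs} is stable, with transfer functions
\begin{equation}\label{T}
z=T_1w+T_2v,\qquad r=T_3w+T_4v.
\end{equation}
At $\theta_s$ we have $T_4=0$, and the stabilizing LTI controllers are given by $v=Qr$, $Q\in RH_\infty$ \cite{ZDG}.

\begin{definition}\label{def:reg}
A stabilizable and detectable plant $\theta_s$ is \emph{regular} if the following holds for each $\lambda\in\TT$.
\begin{enumerate}
\item[a)] $\left(\begin{smallmatrix}A_s-\lambda I&B_s\\C_1&E\end{smallmatrix}\right)$ has full column rank and $\left(\begin{smallmatrix}A_s-\lambda I&B_1\\C&F\end{smallmatrix}\right)$ has full row rank. Equivalently, $T_2(\lambda)$ and $T_3(\lambda)^*$ are injective.
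\item[b)] Some complex matrix $Q$ satisfies
\[\|T_1(\lambda)+T_2(\lambda)QT_3(\lambda)\|<\gamma_s.\]
\end{enumerate}
It is \emph{smooth} if, in addition, for $\theta$ near $\theta_s$ there are a stabilizing controller $K_\theta$, with closed loop $T_\theta$, and a stable system $W_\theta$ such that
\begin{equation}\label{smooth}
T_\theta^*T_\theta+W_\theta^*W_\theta=\gopt(\theta)^2I\quad\text{on }\TT,
\end{equation}
where $\gopt$ and the state-space matrices of $K_\theta$, $W_\theta$ are $C^2$ functions of $\theta$.
\end{definition}

Condition a) is standard and allows $E=0$ and $F=0$. Condition b) says that a noncausal controller would do strictly better. It implies $\gamma_s>0$. The next lemma is proved in the Appendix.

\begin{lemma}\label{lem:reg}
The regular plants form an open set, on which $\gopt$ is locally Lipschitz and is attained. Lebesgue almost every regular plant is smooth.
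\end{lemma}

For $(\theta,\gamma)$ near $(\theta_s,\gamma_s)$, $\lambda\in\TT$ and $s=\col(v,r)\in\mathbb C^{m+p}$, define a Hermitian matrix $\Phi(\lambda)$ by
\begin{equation}\label{Phi}
s^*\Phi s=\max_{w:\ T_3w+T_4v=r}\ |T_1w+T_2v|^2-\gamma^2|w|^2.
\end{equation}
At a regular $\theta_s$, the matrix $T_3$ is onto, and $T_1^*T_1-\gamma_s^2I$ is negative definite on $\ker T_3$ by b). Therefore, the matrix
\begin{equation}\label{KKT}
\begin{pmatrix}T_1^*T_1-\gamma^2I&T_3^*\\T_3&0\end{pmatrix}
\end{equation}
of the optimality conditions is invertible on $\TT$. It follows that the maximizer is $w=J(\lambda)s$, and that $J$ and $\Phi$ are real rational without poles on $\TT$. We write $J_\theta$, $\Phi_\theta$ when $\gamma=\gopt(\theta)$.

\subsection{The control problem}
A \emph{causal controller} is a sequence of Borel maps $(y(0),\dots,y(t))\mapsto u(t)$.

\begin{definition}\label{def:level}
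A causal controller \emph{attains the level $\gamma$ with offset $\beta$} on $\theta$ if, for all $x(0)$, $w$ and $\tau$,
\begin{subequations}
\begin{gather}
\|z\|_\tau^2\le\gamma^2\|w\|_\tau^2+\beta\big(|x(0)|^2+\max_{0\le t\le\tau}|w(t)|^2\big),\label{lev}\\
\|x\|_\tau^2+\|u\|_\tau^2\le\beta\big(|x(0)|^2+\|w\|_\tau^2\big).\label{stab}
\end{gather}
\end{subequations}
\end{definition}

The offset does not help an LTI controller. Sinusoidal disturbances show that its level is never below the closed-loop $H_\infty$ norm.

\begin{problem}
Determine the following quantities as $\sigma\to0$:
\begin{itemize}
\item $\gamma_{\rm LMI}(\sigma)$, the infimal $H_\infty$ level certified for $\Sigma_\sigma$ by \cite[Thm.~IV.1]{KJL};
\item $\gamma_{\rm LTI}(\sigma):=\inf_K\sup_{\theta\in\Sigma_\sigma}\gamma(\theta,K)$;
\item $\gamma_{\rm NL}(\sigma)$, the infimal level attained on all of $\Sigma_\sigma$ by one causal controller with some offset;
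\item $\gamma_{\max}(\sigma):=\sup_{\theta\in\Sigma_\sigma}\gopt(\theta)$;
\item $\ell_{\rm LTI}(\sigma):=\inf_K\sup_{\theta\in\Sigma_\sigma}\big(\gamma(\theta,K)-\gopt(\theta)\big)$.
\end{itemize}
\end{problem}

\section{Lower bounds and controller synthesis}
The answer is expressed through the worst-case disturbance spectra of a regular center. Let $\mathcal K$ be the set of pairs $(\lambda,\eta)\in\TT\times\mathbb C^{m_w}$ with $|\eta|=1$. Let $\mathcal P$ be the set of probability measures on $\mathcal K$ which are invariant under complex conjugation. Let $\mathcal M$ consist of those $\mu\in\mathcal P$ for which, at $\theta_s$,
\[
\int|(T_1+T_2QT_3)\eta|^2d\mu\ge\gamma_s^2\quad\text{for all }Q\in RH_\infty.
\]
This set is compact and convex, and it is nonempty by the minimax theorem.

Fix an optimal controller for $\theta_s$, and let $G^\circ$ be its closed-loop map $w\to\col(x,u)$. On $\mathcal K$, define
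\[
\xi:=G^\circ(\lambda)\eta,\qquad Z:=\re(R\xi\eta^*L).
\]
With the compact convex set $\mathcal Z:=\{\int Z\,d\mu\mid\mu\in\mathcal M\}$, put
\begin{align*}
\kappa_2&:=\max_{\mu\in\mathcal M}\Big(\int|R\xi|^2d\mu\int|L^\top\eta|^2d\mu\Big)^{1/2},\\
\kappa_1&:=\max_{\mu\in\mathcal M}\int\|Z\|_*\,d\mu,\qquad
\kappa_0:=\max_{\mu\in\mathcal M}\Big\|\int Z\,d\mu\Big\|_*,\\
\kappa_\ell&:=\max_{\mu\in\mathcal M}\int\min_{Z'\in\mathcal Z}\|Z-Z'\|_*\,d\mu.
\end{align*}

\begin{theorem}\label{thm:lin}
Let $\theta_s$ be regular, $D_1=0$ and $F=0$. Then
\begin{subequations}
\begin{align}
\gamma_{\rm LMI}(\sigma)&=\gamma_s(1+\kappa_2\sigma)+o(\sigma),\label{s2}\\
\gamma_{\rm LTI}(\sigma)&=\gamma_s(1+\kappa_1\sigma)+o(\sigma),\label{s1}\\
\gamma_{\max}(\sigma)&=\gamma_s(1+\kappa_0\sigma)+o(\sigma),\label{s0}\\
\ell_{\rm LTI}(\sigma)&=\gamma_s\kappa_\ell\sigma+o(\sigma).\label{sl}
\end{align}
\end{subequations}
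Furthermore, $\kappa_\ell>0$ and $\kappa_2\ge\kappa_1\ge\kappa_0$. If $m_w=1$, then $\kappa_2>\kappa_1>\kappa_0$.
\end{theorem}

\begin{proof}
Step 1 gives a general sensitivity formula. Steps 2 and 3 derive the four expansions from it. Steps 4--6 establish the inequalities.

\noindent\emph{Step 1.}
Let $C_z:=(C_1\ \ E)$, and let $\mathcal G$ be the affine set of maps $w\to\col(x,u)$ obtained at $\theta_s$ with stabilizing LTI controllers. By a), there is $c_0$ such that, for $\theta$ near $\theta_s$, $\lambda\in\TT$ and complex vectors $q=\col(x,u)$, $w$,
\begin{equation}\label{coer}
\lambda x=\theta q+B_1w\ \Longrightarrow\ |q|\le c_0(|C_zq|+|w|).
\end{equation}
For $\mu\in\mathcal M$, the map $G^\circ$ minimizes $\int|C_zG\eta|^2d\mu$ over $\mathcal G$, with value $\gamma_s^2$. Orthogonality and \eqref{coer}, applied to $q=G\eta-\xi$ and $w=0$, give
\begin{equation}\label{pyth}
\int|C_zG\eta|^2d\mu\ge\gamma_s^2+\frac{\rho^2}{c_0^2},\quad \rho^2:=\int|G\eta-\xi|^2d\mu.
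\end{equation}

Let $f(\eta,q)$ be continuous, invariant under conjugation and convex in $q$, with
\[|f(\eta,q)-f(\eta,q')|\le c(1+|q|+|q'|)|q-q'|.\]
Define
\[
V_f(\sigma):=\inf_{G\in\mathcal G}\max_{\mathcal K}\big(|C_zG\eta|^2+2\sigma\gamma_s^2f(\eta,G\eta)\big).
\]
We claim that
\begin{equation}\label{dan}
V_f(\sigma)=\gamma_s^2+2\sigma\gamma_s^2\max_{\mu\in\mathcal M}\int f(\eta,\xi)\,d\mu+o(\sigma).
\end{equation}
For the lower bound, integrate against $\mu\in\mathcal M$. Replacing $G\eta$ by $\xi$ changes the integral of $f$ by at most $c(\rho+\rho^2)$. Now use \eqref{pyth} and $\rho^2/c_0^2-c\sigma(\rho+\rho^2)\ge-O(\sigma^2)$.

For the upper bound, the minimax theorem gives $\mu_\sigma\in\mathcal P$ such that
\[
V_f(\sigma)\le\int\big(|C_zG\eta|^2+2\sigma\gamma_s^2f(\eta,G\eta)\big)d\mu_\sigma
\]
for all $G\in\mathcal G$. Fixing $G$ and letting $\sigma\to0$ shows, by the lower bound, that every limit point of $\mu_\sigma$ lies in $\mathcal M$. Taking $G=G^\circ$ then proves \eqref{dan}.

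\noindent\emph{Step 2.}
The plant $\theta_\Delta$ is the plant $\theta_s$ driven by $w+\sigma L\Delta R\col(x,u)$. Suppose that $\gamma(\theta_\Delta,K)\le2\gamma_s$ for one $\Delta$, and that $\sigma$ is small. By \eqref{coer} and the small-gain theorem, $K$ stabilizes all of $\Sigma_\sigma$, and its map $G\in\mathcal G$ satisfies $\|G\|_\infty\le c$. With $f_\Delta(\eta,q):=\re(\eta^*L\Delta Rq)$ we obtain, for every $\Delta$,
\begin{align*}
\gamma(\theta_\Delta,K)^2&=\max_{\mathcal K}\frac{|C_zG\eta|^2}{|\eta-\sigma L\Delta RG\eta|^2}\\
&=\max_{\mathcal K}|C_zG\eta|^2\big(1+2\sigma f_\Delta(\eta,G\eta)\big)+O(\sigma^2).
\end{align*}
Comparison with $G^\circ$ shows that the infima defining $\gopt(\theta_\Delta)$, $\gamma_{\rm LTI}$, $\ell_{\rm LTI}$ and $V_f$ can be restricted to $\|C_zG\|_\infty\le\gamma_s+c\sigma$. For such $G$, only points with $|C_zG\eta|^2=\gamma_s^2+O(\sigma)$ matter in the maximum. Hence, uniformly in $G$ and $\Delta$,
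\[
\gamma(\theta_\Delta,K)^2=\max_{\mathcal K}\big(|C_zG\eta|^2+2\sigma\gamma_s^2f_\Delta\big)+O(\sigma^2).
\]
Since $f_\Delta(\eta,\xi)=\tr(\Delta Z)$, formula \eqref{dan} with $f=f_\Delta$ gives
\[
\gopt(\theta_\Delta)=\gamma_s(1+\sigma h(\Delta))+o(\sigma),
\]
where $h(\Delta):=\max_{Z'\in\mathcal Z}\tr(\Delta Z')$. This expansion is uniform in $\Delta$, because $\gopt$ is Lipschitz. The nuclear norm is dual to the spectral norm, so maximizing over $\Delta$ gives \eqref{s0}. The choice $f=\max_\Delta f_\Delta$ gives \eqref{s1}. The choice $f=\max_\Delta(f_\Delta-h(\Delta))$ gives \eqref{sl}, since then $f(\eta,\xi)=\min_{Z'\in\mathcal Z}\|Z-Z'\|_*$.

\noindent\emph{Step 3.}
By \cite[Thm.~IV.1]{KJL}, a level $\gamma$ is certified if and only if some controller of order $n$ satisfies the strict bounded real inequality with one positive definite storage matrix for all of $\Sigma_\sigma$. By Petersen's lemma \cite{Pet,BDT} and the bounded real lemma, this means that the controller stabilizes $\theta_s$ and, for some $\alpha>0$,
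\[
\left\|\begin{pmatrix}C_z/\gamma\\ \sqrt{\sigma/\alpha}\,R\end{pmatrix}G\begin{pmatrix}I&\sqrt{\sigma\alpha}\,L\end{pmatrix}\right\|_\infty<1.
\]
For fixed $\alpha$ this is an $H_\infty$ problem of order $n$, so every $G\in\mathcal G$ may be used. The inequality is equivalent to
\begin{equation}\label{scaled}
\frac{|C_zG\eta|^2}{\gamma^2}+\frac\sigma\alpha|RG\eta|^2<\eta^*(I+\sigma\alpha LL^\top)^{-1}\eta
\end{equation}
on $\mathcal K$. The right side is at least $1-\sigma\alpha|L^\top\eta|^2$. Thus, for fixed $\alpha$, we have $\gamma_{\rm LMI}^2\le V_f(\sigma)+O(\sigma^2)$ with
\[f=\tfrac12\big(|Rq|^2/\alpha+\alpha|L^\top\eta|^2\big).\]
By the minimax theorem, $\inf_\alpha\max_{\mathcal M}\int f(\eta,\xi)d\mu=\kappa_2$. This proves the upper bound in \eqref{s2}.

Conversely, let \eqref{scaled} hold with $\gamma=\gamma_s+O(\sigma)$, where $\alpha$ and $G$ may depend on $\sigma$. For $\mu\in\mathcal M$, \eqref{pyth} yields
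\begin{multline*}
1-\frac{\gamma_s^2}{\gamma^2}\ge\frac{\rho^2}{c_0^2\gamma^2}+\frac\sigma\alpha\int|RG\eta|^2d\mu\\
+\int\big(1-\eta^*(I+\sigma\alpha LL^\top)^{-1}\eta\big)d\mu.
\end{multline*}
The three terms on the right are nonnegative, so each is $O(\sigma)$. Hence $\rho\to0$. Since $L$ is invertible, $\alpha$ is bounded, and the last term equals $\sigma\alpha\int|L^\top\eta|^2d\mu+O(\sigma^2)$. We apply the inequality of arithmetic and geometric means to the last two terms, with $\mu$ attaining $\kappa_2$. The result is $1-\gamma_s^2/\gamma^2\ge2\kappa_2\sigma-o(\sigma)$, which completes \eqref{s2}.

\noindent\emph{Step 4.}
The support of every $\mu\in\mathcal M$ projects onto all of $\TT$. Indeed, b) and a partition of unity give a continuous function $Q$ with $\|T_1+T_2QT_3\|<\gamma_s$ on $\TT$. On a proper closed subset of $\TT$, polynomials in $\lambda^{-1}$ approximate $Q$ uniformly. If the projection were such a subset, some polynomial would violate the inequality defining $\mathcal M$. By convexity and the symmetry of $\mu$, the polynomial formed from the real parts of its coefficients would violate it too.

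\noindent\emph{Step 5.}
Suppose that $\kappa_\ell=0$. Choose $\mu\in\mathcal M$ for which $\int Z\,d\mu$ has the largest Frobenius norm. Since $Z\in\mathcal Z$ on the support of $\mu$, strict convexity forces $Z$ to be constant there. As $L$ and $R$ are invertible, $\re(\xi\eta^*)$ equals a constant $Z_0$ on the support.

Let $\xi_x$ and $G_x^\circ$ be the first $n$ rows of $\xi$ and $G^\circ$. Put
\[\zeta:=B_1^\dagger\xi_x,\qquad\Gamma:=\zeta\eta^*.\]
On the support, $\Gamma_0:=\re\Gamma$ is constant, and the state equation $\lambda\xi_x=\theta_s\xi+B_1\eta$ gives
\[
\re(\lambda\Gamma)=B_1^\dagger\theta_sZ_0+\re(\eta\eta^*).
\]
Therefore, the values of $\re(\lambda\Gamma)$ at any two support points differ by a symmetric matrix of trace zero. By Step 4, there are support points with $\lambda=\pm1$, where $\re(\lambda\Gamma)=\pm\Gamma_0$. Hence $\Gamma_0$ is symmetric with trace zero, and so is $\re(\lambda\Gamma)$ at every support point.

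At a support point with $\lambda\ne\pm1$, it follows that $\Gamma=\Gamma^\top$ and $\eta^*\zeta=\tr\Gamma=0$. Then $\bar\Gamma\eta=\Gamma^*\eta=\eta\zeta^*\eta=0$, and
\[
\zeta=\Gamma\eta=(\Gamma+\bar\Gamma)\eta=2\Gamma_0\eta.
\]
Thus, the rational matrix $B_1^\dagger G_x^\circ(\lambda)-2\Gamma_0$ is singular at infinitely many points, and hence everywhere.

On the other hand, $F=0$ implies $B_1^\dagger G_x^\circ(\lambda)=\lambda^{-1}I+O(\lambda^{-2})$. Since $\Gamma_0$ is real symmetric, all singular values of $\lambda^{-1}I-2\Gamma_0$ are at least $\lambda^{-1}$ for large positive $\lambda$. The rational matrix is therefore invertible for such $\lambda$. This contradiction proves $\kappa_\ell>0$.

\noindent\emph{Step 6.}
The inequalities $\kappa_2\ge\kappa_1\ge\kappa_0$ follow from $\|Z\|_*\le|R\xi||L^\top\eta|$ and the Cauchy--Schwarz and triangle inequalities.

Let $m_w=1$, so that $Z=LR\re G^\circ(\lambda)$ is a vector. The function $G^\circ$ is stable, strictly proper and nonzero. Hence its mean over $\TT$ is zero, and neither its real nor its imaginary part vanishes identically on $\TT$.

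If $\kappa_1=\kappa_0$, the triangle inequality is tight for a measure attaining $\kappa_0$. By Step 4, $\re G^\circ$ then stays on one ray on all of $\TT$. Having mean zero, it vanishes, which is impossible. If $\kappa_2=\kappa_1$, then $|\re RG^\circ|=|RG^\circ|$ on the support of a measure attaining $\kappa_1$. By Step 4, $G^\circ$ is real on $\TT$, which is impossible as well.
\end{proof}

The second theorem removes the linear loss \eqref{sl} by means of a nonlinear controller. It allows arbitrary $D_1$ and $F$.

\begin{theorem}\label{thm:nl}
Let $\theta_s$ be regular.
\begin{enumerate}
\item[i)] If $\theta_s$ is smooth, then there are $c,\sigma_0>0$ with the following property. For each $\sigma\in(0,\sigma_0]$, one finite-dimensional causal controller attains, on every $\theta\in\Sigma_\sigma$, the level $\gopt(\theta)+c\sigma^2$ with offset $c$.
\item[ii)] No causal controller attains a level below $\gamma_s$ on $\theta_s$, whatever the offset.
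\end{enumerate}
Consequently, for almost every regular $\theta_s$ and small $\sigma$,
\begin{equation}\label{NL}
\gamma_{\max}(\sigma)\le\gamma_{\rm NL}(\sigma)\le\gamma_{\max}(\sigma)+c\sigma^2.
\end{equation}
\end{theorem}

\begin{proof}
Step 1 constructs the controller, Steps 2--4 prove i), and Step 5 proves ii). Formula \eqref{NL} then follows from Lemma~\ref{lem:reg}, with ii) applied to each plant in $\Sigma_\sigma$.

\noindent\emph{Step 1.}
Let $\mathcal A$ be the Banach algebra of series $X=\sum_{k\in\mathbb Z}X_k\lambda^{-k}$ with real coefficients and finite norm $\|X\|_{\mathcal A}:=\sum_k(1+|k|)\|X_k\|$. Its elements act by convolution on $\ell_2(\mathbb Z)$ and $\ell_\infty(\mathbb Z)$. It contains the real rational matrices without poles on $\TT$, including the inverse of \eqref{KKT}. Inversion in a Banach algebra is smooth, so $T_1,\dots,T_4$, $W_\theta$, $J_\theta$ and $\Phi_\theta$ are $C^2$ functions of $\theta$ with values in $\mathcal A$.

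For $\theta$ near $\theta_s$, the controller $K_\theta$ stabilizes $\theta_s$. Substituting $u=K_\theta(C\hat x+r)$ in \eqref{obs} writes it as $v=Q_\theta r$, where $Q_\theta\in RH_\infty$ has a stable realization which is $C^2$ in $\theta$. Put
\[S_\theta:=\col(Q_\theta,I),\qquad Y_\theta:=W_\theta J_\theta S_\theta.\]
Near $\theta_s$, the matrix $I-T_4Q_\theta$ is invertible on $\TT$. Hence, for $s=S_\theta r$, the constraint in \eqref{Phi} implies $T_1w+T_2v=T_\theta w$. By \eqref{smooth},
\begin{equation}\label{frozen}
S_\theta^*\Phi_\theta S_\theta=-Y_\theta^*Y_\theta.
\end{equation}
We now regard $\theta$ as a vector. The symbols $Q,S,\Phi,Y$ denote values at $\theta_s$, and $\partial_i$ denotes partial derivatives there. Partial fractions give $H_i\in RH_\infty$ with $S^*(\partial_i\Phi)S=\frac12\He H_i$. Differentiating \eqref{frozen} yields
\begin{equation}\label{diff}
\He\big(\tfrac12H_i+(\partial_iS)^*\Phi S+(\partial_iY)^*Y\big)=0.
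\end{equation}

The controller consists of \eqref{obs} and
\begin{equation}\label{ctrl}
\begin{aligned}
v(t)&=(Qr)(t)+\textstyle\sum_id_i(t)\,((\partial_iQ)r)(t),\\
a_i(t)&=r(t)^\top(H_ir)(t),\qquad \bar r(t)=\max_{0\le k\le t}|r(k)|,\\
d(t+1)&=\mathrm{Proj}\big(d(t)+\sigma^2a(t)/\bar r(t)^2\big).
\end{aligned}
\end{equation}
Here $\mathrm{Proj}$ is the Euclidean projection onto the convex set $\Sigma_\sigma-\theta_s$, and $0/0:=0$. The filters start at rest, $d(0)=0$, and all signals vanish for $t<0$. Note that
\begin{equation}\label{slow}
\begin{gathered}
|d(t)|\le c\sigma,\qquad |a(t)|\le c|r(t)|\bar r(t),\\
|d(t+1)-d(t)|\le c\sigma^2.
\end{gathered}
\end{equation}

\noindent\emph{Step 2.}
Fix $\theta=\theta_s+\delta\in\Sigma_\sigma$. By causality, we may assume that $w(t)=0$ for $t>\tau$. For any sequence $d$ satisfying \eqref{slow}, the map $r\mapsto v$ has $\ell_2$ and $\ell_\infty$ gains at most $c$. Both gains of $T_4$ are at most $c\sigma$. By the small-gain theorem, the $\ell_j$ norms of $x,u,z,r,v$ are at most $c(|x(0)|+\|w\|_j)$ for $j=2,\infty$. This proves \eqref{stab}.

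If $x(0)=0$, then \eqref{T}, \eqref{Phi} and Parseval's identity bound $\|z\|_2^2-\gopt(\theta)^2\|w\|_2^2$ by $\langle s,\Phi_\theta s\rangle$, where $s=\col(v,r)$. In general, \eqref{T} holds after subtracting from $z$ and $r$ free responses of $\ell_1$ norm at most $c|x(0)|$. Using the $\ell_\infty$ bounds for the cross terms, we obtain
\begin{multline}\label{red}
\|z\|_2^2-\gopt(\theta)^2\|w\|_2^2\\ \le\langle s,\Phi_\theta s\rangle+c\big(|x(0)|^2+\|w\|_\infty^2\big).
\end{multline}

\noindent\emph{Step 3.}
Write $\approx$ for equality up to $c\sigma^2\|r\|_2^2$, and regard $d_i$ as a multiplication operator. We have $s=Sr+\sum_id_i(\partial_iS)r$. Taylor expansion of $\Phi_\theta$ and \eqref{frozen} give
\begin{multline*}
\langle s,\Phi_\theta s\rangle\approx-\|Yr\|_2^2+\sum_i\delta_i\langle r,H_ir\rangle\\
+2\sum_i\langle d_i(\partial_iS)r,\Phi Sr\rangle.
\end{multline*}
For $X\in\mathcal A$, the commutator $d_iX-Xd_i$ has the kernel $(d_i(t)-d_i(t-k))X_k$. By \eqref{slow}, its $\ell_2$ gain is at most $c\sigma^2\|X\|_{\mathcal A}$. Hence, for fixed $X,X'\in\mathcal A$,
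\[
2\langle d_iXr,X'r\rangle\approx\langle d_ir,\He(X^*X')r\rangle.
\]
Applying this to the three terms of \eqref{diff} gives
\[
2\langle d_i(\partial_iS)r,\Phi Sr\rangle\approx-\langle d_ir,H_ir\rangle-2\langle d_i(\partial_iY)r,Yr\rangle.
\]
With $e:=\sum_id_i(\partial_iY)r$, we have
\[-\|Yr\|_2^2-2\langle e,Yr\rangle\le\|e\|_2^2\le c\sigma^2\|r\|_2^2.\]
Altogether,
\begin{equation}\label{regret}
\langle s,\Phi_\theta s\rangle\le\sum_t(\delta-d(t))^\top a(t)+c\sigma^2\|r\|_2^2.
\end{equation}

\noindent\emph{Step 4.}
Times with $\bar r(t)=0$ do not contribute to \eqref{regret}. At the other times, the steps $\varepsilon_t:=\sigma^2/\bar r(t)^2$ are nonincreasing. The projection does not increase the distance to $\delta$, so
\begin{multline*}
2(\delta-d(t))^\top a(t)\le\varepsilon_t|a(t)|^2\\
+\varepsilon_t^{-1}\big(|\delta-d(t)|^2-|\delta-d(t+1)|^2\big).
\end{multline*}
By \eqref{slow}, the first terms sum to at most $c\sigma^2\|r\|_2^2$. Summation by parts bounds the sum of the others by $c\sigma^2\sup_t\varepsilon_t^{-1}=c\|r\|_\infty^2$. Together with \eqref{red}, \eqref{regret} and the bounds on $r$ from Step 2, this gives \eqref{lev} with $\gamma^2=\gopt(\theta)^2+c\sigma^2$ and $\beta=c$. Since $\gamma_s>0$, statement i) follows.

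\noindent\emph{Step 5.}
Let $\theta=\theta_s$ and $\mu\in\mathcal M$. Let $w$ be a real, centered, stationary Gaussian process on $\mathbb Z$ whose spectral measure is the marginal of $\eta\eta^*d\mu$ on $\TT$. Then $\EE|w(t)|^2=1$.

Put $r:=T_3w$. Let $v^\circ$ minimize the variance of $z^\circ:=T_1w+T_2v^\circ$ over the mean-square closure of $\{Qr\mid Q\in RH_\infty\}$. The minimum exists by a), and it is at least $\gamma_s^2$ because $\mu\in\mathcal M$. Put $\psi:=T_2^*z^\circ$. By optimality, $\psi(t)$ is uncorrelated with $\{r(k)\mid k\le t\}$, and is therefore independent of these variables.

Consider a controller which attains a level $\gamma$. Start the plant from
\[x(0)=\sum_{k\ge1}(A_s+M_oC)^{k-1}(B_1+M_oF)w(-k).\]
Then $x-\hat x$ is stationary, the residual in \eqref{obs} equals $r$ for $t\ge0$, and $v(t)$ is a function of $r(0),\dots,r(t)$.

Let $e:=v-v^\circ$ on $[0,\tau]$ and $e:=0$ elsewhere. By \eqref{stab}, $\EE\|e\|_2^2=O(\tau)$. By independence,
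\[\EE\langle z^\circ,T_2e\rangle=\EE\langle\psi,e\rangle=0.\]
After time $\tau$, the signal $T_2e$ decays exponentially from a state of size $O(\|e\|_2)$. These times therefore contribute $O(\sqrt\tau)$ to the last expectation. On $[0,\tau]$, the output $z$ equals $z^\circ+T_2e$ plus a free response of bounded expected energy. Expanding the square gives
\[
\EE\|z\|_\tau^2\ge(\tau+1)\gamma_s^2-O(\sqrt\tau).
\]
Since $w$ is Gaussian, \eqref{lev} gives $\EE\|z\|_\tau^2\le(\tau+1)\gamma^2+O(\log\tau)$. Hence $\gamma\ge\gamma_s$.
\end{proof}

\begin{remark}
For a smooth center with $D_1=0$ and $F=0$, the two theorems split the slope of the guarantee in \cite{KJL} into three parts. The part $\kappa_2-\kappa_1$ is due to the common storage function. The part $\kappa_1-\kappa_0$ is removed by \eqref{ctrl}, in the sense of Definition~\ref{def:level}. The part $\kappa_0$ cannot be removed by any causal controller. The order of the LTI controllers approaching \eqref{s1} is not bounded here. Note also that \eqref{ctrl} injects no probing signal, and that $d(t)$ need not approach $\delta$.
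\end{remark}

\section{EXAMPLES}
In all examples $D_1=0$, $E=0$, $F=0$, $L=I$ and $R=I$.

\subsection{The three slopes}
Consider $x(t+1)=Ax(t)+Bu(t)+w(t)$ with $n=1$, $z=y=x$ and $\theta_s=(0\ \ 1)$. With zero gains in \eqref{obs}, we have $T_1=T_2=T_3=\lambda^{-1}$. The feedback $u=-(A/B)y$ is optimal and $\gopt\equiv1$ near $\theta_s$, so the center is smooth. The condition $\int|1+\lambda^{-1}Q|^2d\mu\ge1$ for all $Q$ forces $\lambda$ to be uniformly distributed. Since $G^\circ=\col(\lambda^{-1},0)$, we obtain
\begin{gather*}
\gamma_{\rm LMI}=1+\sigma+o(\sigma),\qquad \gamma_{\rm LTI}=1+\tfrac2\pi\sigma+o(\sigma),\\
\gamma_{\rm NL}=1+O(\sigma^2).
\end{gather*}

Next, add to the center the state $x_2(t+1)=ax_2(t)+w(t)$, $0<a<1$, which appears in neither output. The plant remains regular, $\mathcal M$ is unchanged, and $G^\circ$ gains the entry $1/(\lambda-a)$. Its mean square on $\TT$ is $1/(1-a^2)$. Its real part is $(P_a-1)/(2a)$, where $P_a$ is the Poisson kernel. Therefore
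\[
\kappa_2\ge(1-a^2)^{-1/2},\qquad\kappa_1\le2/\pi+1/a,\qquad\kappa_0=0.
\]
Thus, $\kappa_2/\kappa_1$ is unbounded over regular plants with two states.

\subsection{Limits for all causal controllers}
Let $n=m=m_w=2$, $0<b\le1$, and
\begin{equation}\label{ex}
A_s=0,\quad B_s=B_1=I,\quad C=(1\ \ 0),\quad C_1=\begin{pmatrix}1&0\\0&b\end{pmatrix}.
\end{equation}

\begin{theorem}\label{thm:ex}
Consider \eqref{ex}. Suppose that a causal controller attains the level $\gopt(\theta)+\ell$ on every $\theta\in\Sigma_\sigma$, with arbitrary offsets.
\begin{enumerate}
\item[i)] If $b<1$, then $\theta_s$ is smooth and $\ell\ge\sqrt{1+b^2\sigma^2}-1$.
\item[ii)] If $b=1$, then $\theta_s$ satisfies a) but not b) of Definition~\ref{def:reg}, and $\ell\ge\sigma/2$.
\item[iii)] If the peak term is deleted from \eqref{lev}, then $\ell\ge\sigma/2$ for every $b$.
\end{enumerate}
\end{theorem}

\begin{proof}
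Steps 1 and 2 prove the bounds, and Step 3 verifies the properties of $\theta_s$. Let $e_1,e_2$ be the unit vectors. If $B=I$ and $Ae_2=0$, the feedback $u=-Ae_1y$ gives $x(t+1)=w(t)$. An impulse in $w_1$ shows that it is optimal, so $\gopt=1$ for these plants.

\noindent\emph{Step 1.}
Take the two plants $A=\pm\sigma e_2e_1^\top$, $B=I$, with $x(0)=0$. Let $w_1(t)$ be independent random signs, and let $w_2(t)=\pm jw_1(t-1)$ with $j\in\{0,1\}$. The signals $y=x_1$ and $u$ are the same for both plants.

For $t\ge1$ we have $x_1(t)=u_1(t-1)+w_1(t-1)$ with independent summands, so $\EE x_1(t)^2\ge1$. The average of $x_2(t+1)^2$ over the two plants is
\[u_2(t)^2+\big(\sigma x_1(t)+jw_1(t-1)\big)^2,\]
and its expectation is at least $(\sigma+j)^2$. We average \eqref{lev}, divide by $\tau$ and let $\tau\to\infty$ to obtain
\[
(1+\ell)^2(1+j^2)\ge1+b^2(\sigma+j)^2.
\]
The choice $j=0$ gives the bound in i), and $j=b=1$ gives the bound in ii).

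\noindent\emph{Step 2.}
For iii) we use a scalar argument of the type found in \cite{Vin,MR}. Take $A=\pm\sigma e_1e_1^\top$, $B=I$ and $x(0)=0$. Since $w=0$ must give $z=0$, we have $u(0)=0$. Let $w(0)=e_1$. Then $y(1)=1$ and $u(1)$ are the same for both plants. Choose the plant whose sign agrees with that of $u_1(1)$, and let $w(1)=\pm e_1$ with this sign and $w(2)=0$. Then $|x_1(2)|\ge1+\sigma$. Hence $2(1+\ell)^2\ge1+(1+\sigma)^2$, which implies $\ell\ge\sigma/2$.

\noindent\emph{Step 3.}
With zero gains, $T_1=T_2=C_1/\lambda$ and $T_3=e_1^\top/\lambda$. Thus a) holds. The least norm in b) equals $b$, so $\theta_s$ is regular exactly when $b<1$.

Let $b<1$, let $\theta$ be near $\theta_s$, and put $a:=Ae_2$. Consider the equation
\[
(I+\nu aa^\top)^{-1}=C_1^2/g+hh^\top/\nu,\qquad h:=\col(-k,1),
\]
in the scalars $(g,k,\nu)$. At $a=0$ it has the solution $(1,0,1/(1-b^2))$, where the Jacobian is triangular and nonsingular. The solution therefore extends smoothly in $a$.

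The stabilizing feedback $u=-B^{-1}(Ae_1+ka)y$ gives $x^+=ah^\top x+w$, where $x^+$ is the next state. For $V(x):=x^\top(I+\nu aa^\top)^{-1}x$, expansion shows that
\begin{equation}\label{diss}
V(x^+)-V(x)=|w|^2-\frac{|z|^2}{g}-\frac{(h^\top x-\nu a^\top w)^2}{\nu(1+\nu|a|^2)}.
\end{equation}
This gives \eqref{smooth} with a smooth $W_\theta$ and with $g$ in place of $\gopt^2$. It remains to show that $\gopt^2\ge g$.

Put $x(0):=\col(1,k)$, and define backwards, for $t<0$,
\[
w(t):=(I+\nu aa^\top)^{-1}x(t+1),\quad x(t):=\nu\big(a^\top w(t)\big)e_2.
\]
This is a trajectory of the plant with $u(t)=0$ and $y(t)=0$ for $t<0$. For small $a$ it decays geometrically as $t\to-\infty$. Up to time $0$ it is therefore the response of every stable LTI closed loop to $w$. The last term of \eqref{diss} vanishes along it, and $V(x(0))=|z(0)|^2/g$. Summing \eqref{diss} gives
\[\sum_{t\le0}|z(t)|^2=g\sum_{t<0}|w(t)|^2,\]
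so $\gopt^2\ge g$.
\end{proof}

\subsection{The first example of \cite{KJL}}
Consider the plant behind Table~I of \cite{KJL}. We take $B_1=I_3$ and the printed $3\times2$ matrix as $B$, as the stated size of $F$ requires. Condition a) holds because $C_1=B_1=I_3$ and $B$, $C$ have full rank. The vector $o=\col(59,-11,-10)$ spans $\ker B^\top$. By Parrott's theorem \cite{ZDG}, the least norm in b) is the larger of
\[
\frac1{|(\lambda I-A)e_3|}<0.61,\qquad\frac{|o|}{|(\lambda I-A)^\top o|}<0.84.
\]
An impulse shows that $\gopt\ge1$, so this plant is regular. Theorem~\ref{thm:lin} thus applies to every center near it, and Theorem~\ref{thm:nl}\,i) applies to almost every such center.

\section{CONCLUSIONS}
We have determined the small-noise limits of $H_\infty$ output-feedback synthesis from input-state data near a fixed regular plant. Without disturbance feedthrough, LTI controllers can improve the first-order term of the guarantee in \cite{KJL} by an unbounded factor, but their worst-case suboptimality remains linear in the noise. For almost every regular center, a nonlinear controller makes it quadratic, at the price of an offset whose coefficient does not depend on the noise level. In general, no causal controller achieves a higher order. Large noise levels, $H_2$ performance and other supply rates are not covered.

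\section*{APPENDIX}
\subsection{Proof of Lemma~\ref{lem:reg}}
\noindent\emph{Step 1.}
Let $\theta_s$ be regular. Center \eqref{obs} at a nearby plant $\theta$, keeping the gains. The resulting $T_1,T_2,T_3$ are Lipschitz in $\theta$ in the $H_\infty$ norm, and a) persists. By a), all $Q\in RH_\infty$ which perform at least as well as $Q=0$ are uniformly bounded. Hence $\gopt$ is an infimum of uniformly Lipschitz functions. Condition b) then persists by compactness of $\TT$.

\noindent\emph{Step 2.}
Partition $\Phi=\Phi_{\theta_s}$ according to $\col(v,r)$. Taking $w=0$ and $r=0$ in \eqref{Phi} gives $\Phi_{11}\succeq T_2^*T_2\succ0$. Thus $\Phi_{11}=U^*U$ with $U^{\pm1}\in RH_\infty$. Put $N:=(U^*)^{-1}\Phi_{12}$ and $\Omega:=N^*N-\Phi_{22}$. At each $\lambda\in\TT$, the inequality $\|T_1+T_2QT_3\|\le\gamma_s$ is equivalent to
\[
(UQ+N)^*(UQ+N)\preceq\Omega.
\]
The matrix $Q$ from b) satisfies this strictly. Hence $\Omega\succ0$, and $\Omega=V^*V$ with $V^{\pm1}\in RH_\infty$. The inequality on all of $\TT$ becomes
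\[\|UQV^{-1}+NV^{-1}\|_\infty\le1.\]
A weak$^*$ limit point of a minimizing sequence is a solution in $H_\infty$. By Section~\ref{sec:facts}, there is also a solution in $RH_\infty$, so $\gamma_s$ is attained.

\noindent\emph{Step 3.}
The function $\gopt$ is semialgebraic, because controllers of order $n$ give the same infimum. For each $k$, consider the triples $(\theta,K,W)$ in which $K$ is a stabilizing controller of order $k$, $W$ is a stable realization of order $k$, and \eqref{smooth} holds. They form a semialgebraic set. Let $\mathcal S_k$ be its projection onto $\theta$.

By Step 2 and spectral factorization, every regular plant belongs to some $\mathcal S_k$. We apply Section~\ref{sec:sa} to the map $\theta\mapsto(K,W,\gopt(\theta))$. It shows that the regular plants in $\mathcal S_k$ are smooth outside a set of measure zero. A countable union of such sets has measure zero. $\hfill\Box$

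\begin{thebibliography}{99}
\bibitem{KJL} P. Kristovi\'c, A. Joki\'c, and M. Lazar, ``Dynamic output-feedback controller synthesis for dissipativity and $H_2$ performance from noisy input-state data,'' arXiv:2507.06788, 2025.
\bibitem{vW} H. J. van Waarde, M. K. Camlibel, and M. Mesbahi, ``From noisy data to feedback controllers: Nonconservative design via a matrix S-lemma,'' \emph{IEEE Trans. Autom. Control}, vol. 67, 2022.
\bibitem{BDT} A. Bisoffi, C. De Persis, and P. Tesi, ``Data-driven control via Petersen's lemma,'' \emph{Automatica}, vol. 145, 2022.
\bibitem{KJL2} P. Kristovi\'c, A. Joki\'c, and M. Lazar, ``Output-feedback controller synthesis for dissipativity and $H_2$ performance of autoregressive systems from noisy input-output data,'' arXiv:2604.01347, 2026.
\bibitem{KJL3} P. Kristovi\'c, A. Joki\'c, and M. Lazar, ``Dynamic output-feedback controller synthesis for dissipativity and $H_2$ performance from noisy input-output data,'' arXiv:2605.26751, 2026.
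\bibitem{vW2} H. J. van Waarde, M. K. Camlibel, and H. L. Trentelman, ``Data-driven analysis and design beyond common Lyapunov functions,'' in \emph{Proc. IEEE CDC}, 2022.
\bibitem{MTR} H. Mania, S. Tu, and B. Recht, ``Certainty equivalence is efficient for linear quadratic control,'' in \emph{Proc. NeurIPS}, 2019.
\bibitem{Lee} B. D. Lee, A. Tsiamis, N. Matni, M. Morari, and J. Lygeros, ``The fragility of learning LQG controllers,'' arXiv:2604.24442, 2026.
\bibitem{BMR} R. Boczar, N. Matni, and B. Recht, ``Finite-data performance guarantees for the output-feedback control of an unknown system,'' arXiv:1803.09186, 2018.
\bibitem{KKS} J. M. Krause, P. P. Khargonekar, and G. Stein, ``Robust adaptive control: Stability and asymptotic performance,'' \emph{IEEE Trans. Autom. Control}, vol. 37, 1992.
\bibitem{KR} O. Kjellqvist and A. Rantzer, ``Output feedback minimax adaptive control,'' arXiv:2409.04115, 2024.
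\bibitem{Vin} G. Vinnicombe, ``Examples and counterexamples in finite $L_2$-gain adaptive control,'' in \emph{Proc. MTNS}, 2004.
\bibitem{MR} A. Megretski and A. Rantzer, ``Lower and upper bounds for optimal $L_2$ gain nonlinear robust control of first order linear system,'' Institut Mittag-Leffler, Tech. Rep., 2003.
\bibitem{Dan} J. M. Danskin, \emph{The Theory of Max-Min}. Springer, 1967.
\bibitem{Zin} M. Zinkevich, ``Online convex programming and generalized infinitesimal gradient ascent,'' in \emph{Proc. ICML}, 2003.
\bibitem{HSK} B. Hassibi, A. H. Sayed, and T. Kailath, ``$H^\infty$ optimality of the LMS algorithm,'' \emph{IEEE Trans. Signal Process.}, vol. 44, 1996.
\bibitem{ZW} G. Zames and L. Y. Wang, ``Local-global double algebras for slow $H^\infty$ adaptation: Part I,'' \emph{IEEE Trans. Autom. Control}, vol. 36, 1991.
\bibitem{Fan} K. Fan, ``Minimax theorems,'' \emph{Proc. Nat. Acad. Sci. USA}, vol. 39, 1953.
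\bibitem{You} D. C. Youla, ``On the factorization of rational matrices,'' \emph{IRE Trans. Inf. Theory}, vol. 7, 1961.
\bibitem{Glo} K. Glover, ``All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds,'' \emph{Int. J. Control}, vol. 39, 1984.
\bibitem{GA} P. Gahinet and P. Apkarian, ``A linear matrix inequality approach to $H_\infty$ control,'' \emph{Int. J. Robust Nonlinear Control}, vol. 4, 1994.
\bibitem{vdD} L. van den Dries, \emph{Tame Topology and O-minimal Structures}. Cambridge Univ. Press, 1998.
\bibitem{ZDG} K. Zhou, J. C. Doyle, and K. Glover, \emph{Robust and Optimal Control}. Prentice Hall, 1996.
\bibitem{Pet} I. R. Petersen, ``A stabilization algorithm for a class of uncertain linear systems,'' \emph{Syst. Control Lett.}, vol. 8, 1987.
\end{thebibliography}
\end{document}
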